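\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Asump}{Assumption}
\newtheorem{Rmk}{Remark}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Quantized Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimization framework of Li, Cui, and Lau for federated edge learning rests on a non-convex convergence bound for GenQSGD, an algorithm with worker-dependent numbers of local iterations and quantization on both links.
The existing proof follows the loss through every local iteration. It takes three lemmas, one of which adapts an earlier analysis without writing it out.
This paper gives a short, self-contained proof.
First, we apply the smoothness inequality once to an entire global iteration.
Then, a classical identity for three vectors converts the result into a bound on the gradients at all the averaged local models.
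The loss is never evaluated at these models, quantization needs no descent step of its own, and no upper limit on the step size is used.
We obtain the full theorem, with two smaller constants.
\end{abstract}

\section{Introduction}
In federated learning (FL), workers train a common model by running stochastic gradient descent (SGD) locally and exchanging updates through a server.
Li, Cui, and Lau \cite{LCL} proposed GenQSGD, in which the workers may run different numbers of local iterations and every message is quantized.
Their main theorem \cite[Theorem 1]{LCL} bounds a weighted average of the expected squared gradient norms at the averaged local models.
All of their parameter design problems are built on this bound.

Related convergence proofs follow two routes.
The first tracks the loss along the averaged local models, one local iteration at a time.
Yu, Yang, and Zhu \cite{YuHao} take this route for non-convex problems, building on Stich \cite{Stich}, and the analysis of FedPAQ \cite{FedPAQ} adds a descent step for the quantization error.
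The proof in \cite{LCL} combines the two.
Specifically, its Lemma 5 is the quantization step, its Lemma 6 sums a one-step inequality whose proof is left as an extension of \cite{YuHao}, and its Lemma 7 bounds the error of the two quantizers.
The later analysis in \cite{GQFed} treats a more elaborate algorithm, and its authors describe it as more complicated.
The second route applies smoothness once per global iteration, as do Zhou and Cong \cite{ZhouCong} and the analyses of FedNova \cite{FedNova} and FedCOM \cite{FedCOM}.
These works do not need bounded second moments.

The second route avoids the inner recursion, but two obstacles keep it from giving the theorem of \cite{LCL}.
Firstly, it controls gradients at the global models, whereas the theorem concerns the averaged local models.
Secondly, with $K$ local iterations and smoothness constant $L$, its quadratic term is normally absorbed by taking step sizes of order $1/(LK)$, whereas the theorem allows every step size up to $1/L$.

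This paper removes both obstacles with a single inequality. Its contributions are as follows.
\begin{itemize}
\item \textbf{A Simpler Proof:}
We move the quadratic term into the linear term, where it merely shifts the gradient at the global model.
The three-vector identity usually attributed to Fr\'echet \cite{Frechet} then accounts for this shift and for the change of evaluation point together.
We have not seen this combination in earlier analyses.
The other ingredients are standard: one expansion per global iteration \cite{ZhouCong}, the displacement bound under bounded second moments \cite{Stich,YuHao}, and the variance of composed unbiased quantizers \cite{Natural,LCL}.
\item \textbf{The Theorem at Full Strength:}
We recover the bound of \cite{LCL} for all positive step sizes, with the drift term multiplied by $11/12$ and the quantization term by $1/2$.
The same lines also bound the gradients at the global models.
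\end{itemize}

{\bf Notation}:
Vectors are in boldface, and $\|\cdot\|_2$ is the Euclidean norm.
For square-integrable random vectors, we write
$\langle\mathbf y,\mathbf z\rangle\triangleq\mathbb E[\mathbf y^T\mathbf z]$ and
$\|\mathbf y\|\triangleq(\mathbb E[\|\mathbf y\|_2^2])^{1/2}$.
Thus, $\langle\cdot,\cdot\rangle$ and the norm without a subscript \emph{include the expectation}. Orthogonality refers to this inner product.

\section{System Model}
We keep the model and the numbering of assumptions of \cite{LCL}.
The server has index $0$, and the workers are indexed by $\mathcal N\triangleq\{1,\dots,N\}$.
The data of worker $n$ are described by a random variable $\zeta_n$, and a model $\mathbf x\in\mathbb R^D$ has expected loss $f_n(\mathbf x)\triangleq\mathbb E[F(\mathbf x;\zeta_n)]$ at that worker.
The objective $f\triangleq\frac1N\sum_{n\in\mathcal N}f_n$ may be non-convex and has a finite optimal value $f^*$.
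Node $n\in\{0\}\cup\mathcal N$ passes its messages through a random quantizer $\mathbf Q(\cdot;s_n)$.

\begin{Asump}[Random Quantization]\label{A:Q}
Each parameter $s$ has a constant $q_s\geq0$ with
$\mathbb E[\mathbf Q(\mathbf y;s)]=\mathbf y$ and
$\mathbb E[\|\mathbf Q(\mathbf y;s)-\mathbf y\|_2^2]\leq q_s\|\mathbf y\|_2^2$ at every $\mathbf y\in\mathbb R^D$.
\end{Asump}

\section{Algorithm Description and Convergence Analysis}
This section recalls GenQSGD and then states and discusses the convergence bound.

\subsection{Algorithm Description}
Fix positive integers $K_0,K_1,\dots,K_N,B$ and step sizes $\gamma^{(1)},\dots,\gamma^{(K_0)}$.
In global iteration $k_0\in\{1,\dots,K_0\}$, worker $n$ starts from the global model, $\mathbf x_n^{(k_0,0)}=\hat{\mathbf x}^{(k_0)}$, and computes
\begin{align}\label{eq:local}
\mathbf x_n^{(k_0,k)}=\mathbf x_n^{(k_0,k-1)}-\frac{\gamma^{(k_0)}}{B}\sum_{\xi\in\mathcal B_n^{(k_0,k)}}\nabla F\big(\mathbf x_n^{(k_0,k-1)};\xi\big),\quad k=1,\dots,K_n,
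\end{align}
with mini-batches $\mathcal B_n^{(k_0,k)}$ of size $B$.
The quantized upload and the quantized broadcast then produce
\begin{align}\label{eq:global}
\hat{\mathbf x}^{(k_0+1)}=\hat{\mathbf x}^{(k_0)}+\gamma^{(k_0)}\mathbf Q\Bigg(\frac1N\sum_{n\in\mathcal N}\mathbf Q\bigg(\frac{\mathbf x_n^{(k_0,K_n)}-\hat{\mathbf x}^{(k_0)}}{\gamma^{(k_0)}};s_n\bigg);s_0\Bigg).
\end{align}

We use the usual probability model, on which the proofs in \cite{LCL,YuHao} also rely.
A mini-batch of worker $n$ consists of fresh independent copies of $\zeta_n$, stochastic gradients are unbiased, and each call of a quantizer uses fresh randomness.
The bound is expressed through the initial model $\hat{\mathbf x}^{(1)}$, so we treat this model as given. If it is random, all expectations are conditional on it.

\subsection{Convergence Analysis}
The remaining assumptions of \cite{LCL} are listed below. The inequalities hold for all $n\in\mathcal N$ and $\mathbf x,\mathbf y\in\mathbb R^D$, with positive constants $L$, $\sigma$, and $G$.
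\begin{Asump}[I.I.D. Samples]\label{A:IID}
The variables $\zeta_1,\dots,\zeta_N$ are independent and share one distribution. In particular, $f_n=f$.
\end{Asump}
\begin{Asump}[Smoothness]\label{A:L}
$f_n$ is differentiable, and $\|\nabla f_n(\mathbf x)-\nabla f_n(\mathbf y)\|_2\leq L\|\mathbf x-\mathbf y\|_2$.
\end{Asump}
\begin{Asump}[Bounded Variances]\label{A:sigma}
$\mathbb E[\|\nabla F(\mathbf x;\zeta_n)-\nabla f_n(\mathbf x)\|_2^2]\leq\sigma^2$.
\end{Asump}
\begin{Asump}[Bounded Second Moments]\label{A:G}
$\mathbb E[\|\nabla F(\mathbf x;\zeta_n)\|_2^2]\leq G^2$.
\end{Asump}

Put $K\triangleq\max_{n\in\mathcal N}K_n$, $S\triangleq\sum_{n\in\mathcal N}K_n$, and $\Gamma_r\triangleq\sum_{k_0=1}^{K_0}(\gamma^{(k_0)})^r$.
The averaged local models and their weights are
\begin{align}\label{eq:avg}
\bar{\mathbf x}^{(k_0,k)}\triangleq\frac1N\sum_{n\in\mathcal N}\mathbf x_n^{(k_0,\min\{k,K_n\})},\qquad
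N_k\triangleq\big|\{n\in\mathcal N:k\leq K_n\}\big|.
\end{align}
Note that $\sum_{k=1}^KN_k=S$. The constants of \cite{LCL} are $q_{s_0,s_n}\triangleq q_{s_0}+q_{s_n}+q_{s_0}q_{s_n}$ and
\begin{align*}
c_1\triangleq2N\big(f(\hat{\mathbf x}^{(1)})-f^*\big),\quad
c_2\triangleq4G^2L^2,\quad
c_3\triangleq\frac{L\sigma^2}{N},\quad
c_4\triangleq2LG^2.
\end{align*}

\begin{Thm}[Convergence]\label{Thm:main}
Under Assumptions~\ref{A:Q}--\ref{A:G}, for all positive integers $K_0,\dots,K_N,B$ and all positive step sizes,
\begin{align}\label{eq:main}
&\frac{\sum_{k_0=1}^{K_0}\gamma^{(k_0)}\sum_{k=1}^{K}\frac{N_k}{N}\,\mathbb E\big[\|\nabla f(\bar{\mathbf x}^{(k_0,k-1)})\|_2^2\big]}{\sum_{k_0=1}^{K_0}\gamma^{(k_0)}\sum_{k=1}^{K}\frac{N_k}{N}}\nonumber\\
&\qquad\leq\frac{c_1}{S\Gamma_1}
+\frac{11}{12}\cdot\frac{c_2K^2\Gamma_3}{\Gamma_1}
+\frac{c_3\Gamma_2}{B\Gamma_1}
+\frac12\cdot\frac{c_4\Gamma_2\sum_{n\in\mathcal N}q_{s_0,s_n}K_n^2}{S\Gamma_1}.
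\end{align}
\end{Thm}
\begin{IEEEproof}
The complete argument is in Appendix~A.
\end{IEEEproof}

\begin{Rmk}[Relation to the Original Theorem]
Replacing the factors $\frac{11}{12}$ and $\frac12$ by $1$ turns the right side of \eqref{eq:main} into exactly the bound $C_A(\mathbf K,B,\mathbf\Gamma)$ of \cite[Theorem 1]{LCL}, which is stated for step sizes in $(0,1/L]$.
That theorem therefore follows.
Dropping the step size limit mainly benefits the proof: for a constant step size above $1/L$, the bound exceeds the trivial bound $G^2$.
\end{Rmk}

\begin{Rmk}[Source of the Simplification]
Written out in full, the proof in \cite{LCL} takes $K+1$ descent steps per global iteration.
Each of the first $K$ needs a variance decomposition and a bias estimate over the $N_k$ workers still active, as well as the step size condition.
The last one handles quantization, and two nested sums then telescope.

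Appendix~A takes one descent step, telescopes one sum, and meets $N_k$ only when counting terms at the end.
In place of the inner analysis, it uses
\begin{align}
\|\mathbf v\|^2&\leq2\langle\mathbf v,\mathbf m\rangle+\|\mathbf v-\mathbf m\|^2,\label{eq:two}\\
\|\mathbf h\|^2&\leq2\langle\mathbf p,\mathbf b\rangle+\|\mathbf p-\mathbf h\|^2+\|\mathbf b-\mathbf h\|^2.\label{eq:three}
\end{align}
Both hold in any real inner product space, since expanding shows that the right side exceeds the left by $\|\mathbf m\|^2$ and by $\|\mathbf p+\mathbf b-\mathbf h\|^2$, respectively.
The second expansion is Fr\'echet's identity.
Neither inequality requires independence. This matters because, over a whole global iteration, the later gradients depend on the earlier sampling noise.
\end{Rmk}

\section{Conclusion}
The convergence theorem for GenQSGD follows from elementary moment bounds, one smoothness inequality per global iteration, and two nonnegative squares.
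The averaged local models enter the proof only through their distance from the global model.
The resulting bound has the same form as the original, so the design problems of \cite{LCL} can use it by changing two constants.

\section*{Appendix A: Proof of Theorem~\ref{Thm:main}}
Fix $k_0$, and abbreviate $\gamma^{(k_0)}$, $\hat{\mathbf x}^{(k_0)}$, $\hat{\mathbf x}^{(k_0+1)}$, $\mathbf x_n^{(k_0,j)}$, and $\bar{\mathbf x}^{(k_0,j)}$ to $\gamma$, $\mathbf x$, $\mathbf x^+$, $\mathbf x_{n,j}$, and $\bar{\mathbf x}_j$.
The sum $\sum_{n,j}$ runs over the $S$ pairs with $n\in\mathcal N$ and $0\leq j<K_n$.
Let $\mathbf g_{n,j}$ be the mini-batch gradient computed at $\mathbf x_{n,j}$, let $\mathbf b_{n,j}\triangleq\nabla f(\mathbf x_{n,j})$ be its conditional mean, and put
\begin{align*}
\mathbf v_n\triangleq-\sum_{j=0}^{K_n-1}\mathbf g_{n,j},\quad
\mathbf v\triangleq\frac1N\sum_n\mathbf v_n,\quad
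\mathbf m\triangleq-\frac1N\sum_{n,j}\mathbf b_{n,j},\quad
\mathbf w\triangleq\frac1N\sum_n\mathbf Q(\mathbf v_n;s_n).
\end{align*}
By \eqref{eq:local} and \eqref{eq:global}, $\mathbf x^+=\mathbf x+\gamma\mathbf d$ with $\mathbf d\triangleq\mathbf Q(\mathbf w;s_0)$.

First, we bound second moments.\footnote{By induction on $k_0$, these bounds show that all the vectors involved are square-integrable. As $f$ lies between $f^*$ and a quadratic function, the expected losses are finite as well.}
Assumption~\ref{A:G} and the triangle inequality give $\|\mathbf g_{n,j}\|\leq G$, and hence
\begin{align}\label{eq:disp}
\|\mathbf x_{n,j}-\mathbf x\|\leq j\gamma G,\qquad
\|\bar{\mathbf x}_j-\mathbf x\|\leq j\gamma G,\qquad
\|\mathbf v_n\|\leq K_nG,\qquad
\|\mathbf v\|\leq KG.
\end{align}
Reveal the mini-batches one at a time, then the uploads, and then the broadcast.
Every sampling or quantization error has conditional mean zero, so it is orthogonal to every vector determined before it.
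In particular, the $S$ errors $\mathbf g_{n,j}-\mathbf b_{n,j}$ are mutually orthogonal, and each has squared norm at most $\sigma^2/B$ by Assumption~\ref{A:sigma}. Thus,
\begin{align}\label{eq:noise}
\|\mathbf v-\mathbf m\|^2\leq\frac{S\sigma^2}{N^2B}.
\end{align}
For the quantized update, we have
\begin{align}\label{eq:quant}
\|\mathbf d\|^2
\overset{(a)}{\leq}(1+q_{s_0})\big(\|\mathbf v\|^2+\|\mathbf w-\mathbf v\|^2\big)
\overset{(b)}{\leq}\|\mathbf v\|^2+\frac{G^2}{N}\sum_nq_{s_0,s_n}K_n^2.
\end{align}
Here, (a) uses $\mathbf d-\mathbf w\perp\mathbf w$, Assumption~\ref{A:Q}, and $\mathbf w-\mathbf v\perp\mathbf v$.
Step (b) uses $\|\mathbf v\|^2\leq\frac{G^2}N\sum_nK_n^2$ and $\|\mathbf w-\mathbf v\|^2\leq\frac{G^2}N\sum_nq_{s_n}K_n^2$, which follow from the convexity of $\|\cdot\|^2$, Assumption~\ref{A:Q}, and \eqref{eq:disp}.

Next, we take the single descent step. Define
\begin{align*}
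\mathbf p\triangleq\nabla f(\mathbf x)+L\gamma\mathbf v,\qquad
V\triangleq\frac{S\sigma^2}{NB}+G^2\sum_nq_{s_0,s_n}K_n^2.
\end{align*}
By Assumption~\ref{A:L}, integrating $\nabla f$ along the segment from $\mathbf x$ to $\mathbf x^+$ gives
$f(\mathbf x^+)\leq f(\mathbf x)+\gamma\nabla f(\mathbf x)^T\mathbf d+\frac{L\gamma^2}{2}\|\mathbf d\|_2^2$. Therefore,
\begin{align}\label{eq:descent}
2\,\mathbb E[f(\mathbf x^+)-f(\mathbf x)]
\overset{(c)}{\leq}2\gamma\langle\nabla f(\mathbf x),\mathbf m\rangle+L\gamma^2\|\mathbf d\|^2
\overset{(d)}{\leq}2\gamma\langle\mathbf p,\mathbf m\rangle+\frac{L\gamma^2V}{N}.
\end{align}
Here, (c) holds because $\mathbf d-\mathbf m$ is a linear combination of sampling and quantization errors, all orthogonal to $\nabla f(\mathbf x)$.
Step (d) applies \eqref{eq:quant}, \eqref{eq:two}, and \eqref{eq:noise}, in this order.

Finally, we pass to the gradients $\mathbf h_j\triangleq\nabla f(\bar{\mathbf x}_j)$.
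Assumption~\ref{A:L} and \eqref{eq:disp} give
$\|\mathbf p-\mathbf h_j\|\leq L\gamma G(K+j)$ and $\|\mathbf b_{n,j}-\mathbf h_j\|\leq2L\gamma Gj$.
So \eqref{eq:three} yields
\begin{align}\label{eq:transfer}
\|\mathbf h_j\|^2\leq2\langle\mathbf p,\mathbf b_{n,j}\rangle+(L\gamma G)^2\big(K^2+2Kj+5j^2\big).
\end{align}
Over $0\leq j<K_n$, the averages of $j$ and $j^2$ are at most $K/2$ and $K^2/3$. The last bracket therefore averages at most $\frac{11}{3}K^2$.
Multiply \eqref{eq:transfer} by $\gamma$, sum over the $S$ pairs, and use $\sum_{n,j}\mathbf b_{n,j}=-N\mathbf m$ and \eqref{eq:descent}:
\begin{align}\label{eq:round}
\gamma\sum_{n,j}\|\mathbf h_j\|^2
\leq2N\,\mathbb E[f(\mathbf x)-f(\mathbf x^+)]+LV\gamma^2+\frac{11}{3}G^2L^2K^2S\gamma^3.
\end{align}
The index $j=k-1$ occurs in $N_k$ pairs, so the left side equals $\gamma\sum_{k=1}^KN_k\,\mathbb E[\|\nabla f(\bar{\mathbf x}^{(k_0,k-1)})\|_2^2]$.
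When \eqref{eq:round} is summed over $k_0$, the losses telescope to at most $c_1$.
Dividing by $S\Gamma_1$ gives \eqref{eq:main}.\hfill$\blacksquare$

\begin{Rmk}[Convergence at the Global Models]
Take $\mathbf h_j=\nabla f(\mathbf x)$ in the last step instead.
Then $\|\mathbf p-\mathbf h_j\|\leq L\gamma GK$ and $\|\mathbf b_{n,j}-\mathbf h_j\|\leq L\gamma Gj$, so the bracket in \eqref{eq:transfer} becomes $K^2+j^2$, which averages at most $\frac43K^2$.
Hence $\frac1{\Gamma_1}\sum_{k_0=1}^{K_0}\gamma^{(k_0)}\mathbb E[\|\nabla f(\hat{\mathbf x}^{(k_0)})\|_2^2]$ is also bounded by the right side of \eqref{eq:main}, with $\frac13$ in place of $\frac{11}{12}$.
\end{Rmk}

\end{document}
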